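# The Limits of Weight-Activation Quantization through Lattice Duality and Two-Sided Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-activation quantization replaces a linear layer of a large language model by a product of two low-bit integer matrices. Transformations and weight compensation both reduce the error, but the best error attainable when transformation and rounding are both unrestricted has been unknown. We characterize it for Gaussian operands with one scale per token and per output channel. Let $R$ be the Shannon rate of the layer output, and let $a$ and $G$ be the arithmetic and damped geometric means of its singular values. Unless the layer is nearly low-rank, the bit widths of every pair of encoders satisfy, up to an absolute constant,
$$b_A\ge R,\qquad b_W\ge R,\qquad b_A+b_W\ge 2R+\log_2(a/G).$$
An explicit transformation with error feedback on both operands attains this whole region within $O(\log\log d)$ bits at layer width $d$. It does so for all data with the given second moments. For equal widths and bounded condition number, we determine the high-resolution optimum within $0.255$ bit. The optimal error is proportional to $aG$, compared with $a^2$ in existing transformation analyses and $G^2$ for an unrestricted decoder. No model of rounding noise is assumed.

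## 1 Introduction

Post-training quantization of large language models (LLMs) usually has two stages. An output-preserving transformation first makes weights and activations easier to represent (Xiao et al., 2023; Ashkboos et al., 2024; Liu et al., 2025). The activations are then rounded to nearest, and the weights are rounded with compensation (Frantar et al., 2023). Narita and Sato (2026) separate the resulting error into a part that weight compensation can remove and an orthogonal residual. They derive scaling and rotation rules from an upper bound on that residual.

An upper bound cannot tell us how much room is left. A learned transformation, a different rounding rule, or a nonlinear encoder might do far better on the same hardware. Rate-distortion theory gives a lower bound, but it allows an arbitrary decoder, whereas an integer kernel computes a dot product. Jokar (2026) lists the joint optimality of transformation and rounding as the first open problem of the area.

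In this paper, we fix only the decoder and optimize over everything else. Two properties of the integer product determine the answer. Its bounded range imposes a cost measured by the arithmetic mean of the output singular values. Its integrality places the two operands in dual lattices, which imposes a cost measured by their geometric mean.

We make three contributions.

- We prove a lower bound for all encoders, including nonlinear and randomized encoders with dynamic scales (Theorem 1). It shows that the integer product can cost arbitrarily many bits beyond the Shannon rate.
- We give a backpropagation-free scheme that matches the bound within $O(\log\log d)$ bits, for every division of bits between the operands and arbitrary data (Theorem 2).
- At high resolution, we identify the exact logarithmic factor and locate the leading constant between $1/(\pi\mathrm e)$ and $1/6$ (Theorem 3). The lower constant is the best that holds for all spectra.

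## 2 Related Work

**Output-preserving transformations.** Narita and Sato (2026) analyze channel scaling followed by a signed Hadamard rotation. The closest optimality results are WUSH (Chen et al., 2026) and CAT (Federici et al., 2026), which optimize over invertible transformations under stochastic models of entrywise rounding. We borrow their balancing of the two second moments, together with the usual random-sign argument. Their results do not cover other rounding rules.

**Compensation and noise shaping.** GPTQ (Frantar et al., 2023) feeds weight rounding errors forward. WaterSIC (Lifar et al., 2026) comes within $0.255$ bit of the weight-only limit using per-column steps and entropy coding. Keung et al. (2026) attain the determinant bound for error feedback with a data-dependent rotation, and Li (2026) shows that a Haar rotation does not attain it in general. These guarantees concern one quantized operand. Sao et al. (2026) and Shang et al. (2026) study rounding that takes the other factor of a product into account. Our filter is a quantitative form of classical minimum-phase noise shaping (Gerzon and Craven, 1989).

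**Fundamental limits.** Ordentlich and Polyanskiy (2024, 2026) determine the rate-distortion limit of matrix multiplication for i.i.d. Gaussian entries and compare it with integer formats under a noise model. We prove a converse for the integer decoder itself, with general covariances. Its main tool is the Gaussian-sum method of Banaszczyk (1993). The logarithmic factor in Theorem 3 extends the known cost of uniform scalar quantization of a Gaussian (Hui and Neuhoff, 2001).

## 3 Problem Setting

We define the class of schemes and then reduce a layer to its output spectrum. Logarithms are natural unless a base is shown. We write $\mathrm{AM}$ and $\mathrm{GM}$ for arithmetic and geometric means, $\|\cdot\|_*$ for the nuclear norm, and $\|y\|_Q^2=y^\top Qy$. Throughout, $d\ge2$.

### 3.1 Local Quantization with an Integer Product

Let the activation $x\in\mathbb R^d$ and the weight row $w\in\mathbb R^d$ be independent, with second moments $\Sigma_x=\mathbb Exx^\top$ and $\Sigma_w=\mathbb Eww^\top$. Fix positive integers $q_A,q_W$. A width of $b$ bits corresponds to $q=2^{b-1}-1$.

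A *scheme* encodes $x$ and $w$ as
$$f=\Delta_An_A,\qquad g=\Delta_Wn_W,$$
where $\Delta_A,\Delta_W>0$ and $n_A,n_W\in\mathbb Z^d$ satisfy $\|n_A\|_\infty\le q_A$ and $\|n_W\|_\infty\le q_W$. The only further requirement is that $(x,\Delta_A,n_A)$ be independent of $(w,\Delta_W,n_W)$. Each encoder may therefore be any randomized function of its own input, designed with knowledge of both laws. We study
$$\mathcal J(f,g)=\mathbb E\big(\langle f,g\rangle-\langle x,w\rangle\big)^2,\qquad \mathcal J^\star=\inf_{f,g}\mathcal J(f,g).$$
Shared randomness cannot lower $\mathcal J^\star$, since it can be fixed at a favorable value.

For a layer $Y=XW^\top$ with $T$ tokens and $d'$ outputs, take $x$ and $w$ to be uniformly chosen rows. Then $d'\mathcal J$ is the local reconstruction error of Narita and Sato (2026). Our upper bound in Theorem 2 applies to this choice. The lower bounds concern *Gaussian operands*, meaning $x\sim N(0,\Sigma_x)$ and $w\sim N(0,\Sigma_w)$.

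### 3.2 The Output Spectrum

Take a singular value decomposition $\Sigma_x^{1/2}\Sigma_w^{1/2}=U_xSU_w^\top$, with $S=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d)\ne0$. For a finite layer, the $\sigma_i$ are the singular values of $Y/\sqrt{Td'}$. We can write $x=\Sigma_x^{1/2}U_x\xi$ and $w=\Sigma_w^{1/2}U_w\eta$, so that
$$\langle x,w\rangle=\xi^\top S\eta,\qquad \mathbb E\xi\xi^\top\preceq I,\qquad \mathbb E\eta\eta^\top\preceq I.$$
In general we obtain $\xi,\eta$ with pseudoinverses. For Gaussian operands we take them to be standard Gaussian.

We write the target error as $d\mu^2$ and define
$$a=\mathrm{AM}(\sigma_i),\qquad G_\mu=\mathrm{GM}(\sigma_i+\mu),\qquad R=\log_2(G_\mu/\mu).$$
The Gaussian rate-distortion function of $S\xi$, per coordinate, is the minimum of $\mathrm{AM}(\log_2^+(\sigma_i/\mu_i))$ subject to $\sum\mu_i^2\le d\mu^2$. It lies in $[R-1,R]$: take $\mu_i=\mu$ for the upper bound, and use $\max(1,\sigma_i/\mu_i)\ge(\sigma_i+\mu)/(\mu_i+\mu)$ for the lower. We therefore call $R$ the Shannon rate.

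## 4 Error Decomposition and Bit-Width Limits for Quantization

We begin with an exact decomposition for arbitrary encoders. It leads to a lower bound, which we match by an explicit construction and then sharpen at high resolution.

### 4.1 A Two-Sided Error Decomposition

**Proposition 1 (Two-sided decomposition).** *Let the operands be Gaussian. Let $f,g$ be square-integrable random vectors with $(\xi,f)$ independent of $(\eta,g)$. Put*
$$A=\mathbb Ef\xi^\top,\qquad B=\mathbb Eg\eta^\top,\qquad e_A=f-A\xi,\qquad e_W=g-B\eta.$$
*Then*
$$\mathcal J(f,g)=\|A^\top B-S\|_F^2+\mathbb E\|B^\top e_A\|^2+\mathbb E\|A^\top e_W\|^2+\mathbb E\langle e_A,e_W\rangle^2.\tag{1}$$
*Every scheme with finite error can be made square-integrable without changing its output.*

Appendix B.1 gives the proof.

The first term says that the linear parts of an accurate scheme form an approximately output-preserving transformation. The next two terms measure the residual of each operand in a metric set by the other.

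### 4.2 A Lower Bound for All Encoders

**Theorem 1 (Necessary bit widths).** *There is an absolute constant $c>0$ with the following property. Suppose that the operands are Gaussian, $a/d\le\mu\le a$, and some scheme has $\mathcal J\le d\mu^2$. Then*
$$\min(q_A,q_W)\ge c\,\frac{G_\mu}{\mu},\qquad \mu^2\ge c\,\min\Big\{\frac{a}{q_Aq_W},\,\mu\Big\}\,G_\mu.\tag{2}$$
*In particular, if $G_\mu>\mu/c$, then $q_Aq_W\ge c\,aG_\mu/\mu^2$.*

Appendix B.2 gives the proof.

The first inequality is the Shannon bound with dynamic scales allowed. To interpret the second, let $s=\Delta_A\Delta_W$ be the spacing of the possible outputs. The bounded range forces $s\gtrsim a/(q_Aq_W)$. Integrality forces $\mu^2\gtrsim sG_\mu$, because a transformation that refines the activation lattice coarsens the weight lattice. Appendix A proves this tradeoff for every lattice.

### 4.3 Sorted Cosine Rotation with Two-Sided Compensation

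Rescale the layer so that $a=1$. The scheme has three components.

**Spectral scaling.** Put $c_i=\sigma_i+\mu$, $c_i^+=\max(c_i,1)$ and $c_i^-=\min(c_i,1)$. For a parameter $\nu\in[-1,1]$, define
$$\alpha_i=c_i^+(c_i^-)^{1+\nu},\qquad \beta_i=c_i^+(c_i^-)^{1-\nu}.$$
The parameter divides the bit budget between the operands. Equal widths use $\nu=0$.

**Sorted cosine rotation.** Let $D$ be a diagonal matrix of independent random signs. Let $O$ be the orthogonal cosine matrix
$$O_{kj}=\sqrt{\frac{2-\mathbf 1_{j=1}}{d}}\,\cos\big(\theta_j(k-\tfrac12)\big),\qquad \theta_j=\frac{\pi(j-1)}{d}.$$
The transformed operands are
$$z=OD\operatorname{diag}(\sigma_i\alpha_i/c_i)^{1/2}\xi,\qquad v=OD\operatorname{diag}(\sigma_i\beta_i/c_i)^{1/2}\eta.$$
Since $\alpha_i\beta_i=c_i^2$, we have $\langle z,v\rangle=\langle x,w\rangle$. Like a Hadamard matrix, $O$ spreads outliers. It also places large singular values at low frequencies, so a short filter can move rounding error away from them.

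**Two-sided compensation.** For a polynomial $h(\zeta)=1+h_1\zeta+\dots+h_m\zeta^m$, define a unit lower triangular *feedback matrix* $F$. For $k\le d-m$, column $k$ contains $1,h_1,\dots,h_m$ starting at row $k$. The remaining columns are those of the identity. To round $y\in\mathbb R^d$, compute in order
$$y_k'=y_k+\sum_{j<k}F_{kj}u_j,\qquad n_k=\operatorname{round}(y'_k),\qquad u_k=n_k-y_k'.\tag{3}$$
Then $n-y=Fu$.

We apply (3), with unbiased stochastic rounding, to $y=z/\Delta_A$, where
$$\Delta_A=\frac{t\|z\|}{q_A\sqrt d},\qquad t^2=6\log(32d^4).$$
If $z=0$ or some $|n_k|>q_A$, the encoder outputs zero. The weight encoder treats $v$ in the same way with its own filter.

**Theorem 2 (Sufficient bit widths).** *There is an absolute constant $C$ with the following property. Let $x,w$ have arbitrary laws with finite second moments. Suppose that $a/d\le\mu\le a$, that $G_\mu\ge a\,d^{-1/3}$, and that*
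$$\min(q_A,q_W)^2\ge C\log d\;\frac{G_\mu^2}{\mu^2},\qquad q_Aq_W\ge C\log d\;\frac{aG_\mu}{\mu^2}.\tag{4}$$
*Then, for an explicit $\nu$ and explicit filters of degree $O(\log^3d)$, the scheme above has $\mathcal J\le d\mu^2$ on average over $D$.*

Appendix B.3 gives the proof.

The condition on $G_\mu$ holds for every spectrum once $\mu\ge a\,d^{-1/3}$. The second moments are uncentered and no tail condition is imposed, so persistent outlier channels are covered. After the transformation, rounding takes $O(d\log^3d)$ operations per token.

Taking logarithms in Theorems 1 and 2 gives the following characterization.

**Corollary 1 (Bit-width region).** *Suppose that $a/d\le\mu\le a$ and $G_\mu>\max(\mu/c,\ a\,d^{-1/3})$. For Gaussian operands, the conditions*
$$b_A\ge R,\qquad b_W\ge R,\qquad b_A+b_W\ge2R+\log_2(a/G_\mu)$$
*are necessary for error $d\mu^2$, up to $O(1)$ bits. After $\frac12\log_2\log d+O(1)$ bits are added to each width, they are sufficient for all laws with the same second moments.*

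Either operand can thus be stored near the Shannon rate, but both can be only when $a/G_\mu$ is small.

### 4.4 The High-Resolution Constant

**Theorem 3 (Optimal error within 0.255 bit).** *Let the operands be Gaussian, with $q_A=q_W=q$ and $\sigma_1\le\kappa\sigma_d$ for a fixed $\kappa$. Let $d,q\to\infty$ with $\log q=o(d)$, and put $\ell=2\log\min(d,q^2)$. Then*
$$\Big(\frac1{\pi\mathrm e}-o(1)\Big)\frac{d\,\ell\,aG_0}{q^2}\ \le\ \mathcal J^\star\ \le\ \Big(\frac16+o(1)\Big)\frac{d\,\ell\,aG_0}{q^2}.$$
*The constant $1/(\pi\mathrm e)$ cannot be replaced by a larger constant independent of $\kappa$.*

Appendix B.4 gives the proof.

The bounds differ by $\frac12\log_2(\pi\mathrm e/6)<0.255$ bit per operand. The upper bound uses the cosine rotation and (3), with nearest rounding, clipping, and a random perturbation of vanishing relative size. Taking $q\approx\sqrt d$ shows that the factor $\log d$ in Theorem 2 cannot be removed in general.

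### 4.5 Comparing the Limit with Scaling and Rotation

Under the white-noise model, rounding the activations to nearest after a flattening transformation $P$ gives an error proportional to
$$\operatorname{tr}(P^\top\Sigma_xP)\operatorname{tr}(P^{-1}\Sigma_wP^{-\top}).$$
For channel scaling followed by rotation, the $L_2$ rule minimizes this product. Its value is then $d^2a_{\rm diag}^2$, where $a_{\rm diag}=\mathrm{AM}\big(\sqrt{(\Sigma_x)_{kk}(\Sigma_w)_{kk}}\big)\ge a$. Over all $P$, the infimum is $d^2a^2$.

The table lists the high-resolution errors at equal widths, in units of $d/q^2$ and omitting constants and $\ell$.

| Encoders | Decoder | Error | Basis |
|---|---|---|---|
| Scaling, rotation, nearest rounding | Integer product | $a_{\rm diag}^2$ | Noise model |
| Any transformation, nearest rounding | Integer product | $a^2$ | Noise model (WUSH, CAT) |
| **Arbitrary** | **Integer product** | $aG_0$ | **Theorem 3** |
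| Arbitrary | Arbitrary | $G_0^2$ | Rate-distortion theory |

In bits, the limit lies halfway between the second row and the Shannon limit. Both gaps are unbounded. For example, if half of the singular values equal $1$ and half equal $1/\kappa$, then $a/G_0\ge\sqrt\kappa/2$.

## 5 Conclusion

We determined the bit widths that an integer matrix product needs when both encoders are unrestricted, up to the gaps in Corollary 1 and Theorem 3. A linear transformation with short error-feedback filters attains them.

Several limits remain. The lower bounds assume Gaussian rows and one scale per vector, so they do not cover group scales or encoders tailored to one small weight matrix. The bound on $b_A+b_W$ excludes layers with $G_\mu=O(\mu)$. The absolute constants in Theorems 1 and 2 are too loose for numerical predictions at four bits. The transformation is dense, and we have not tested it on language models. The exact leading constant for a given spectrum is open.

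## AI Use Statement

This manuscript, including its proofs, was written by an AI system.

## A A Duality View of Integer Products

An invertible map $N$ applied to the activation code must be paired with $N^{-\top}$ on the weight code. The codes then lie in multiples of $L=N\mathbb Z^d$ and of its dual $L^*=N^{-\top}\mathbb Z^d$. Comparing covolumes is not enough, because a lattice can be fine in the directions that matter and coarse elsewhere. The following inequality shows that such gains cancel between $L$ and $L^*$. We write $\operatorname{dist}_Q$ for distance in $\|\cdot\|_Q$.

**Lemma 1 (Primal-dual quantization).** *Let $u\sim N(0,\Phi)$, with $\Phi$ possibly singular. Let $Q\succ0$ and $s>0$ satisfy $s^2Q\preceq Q^{-1}+2\pi\Phi$. For every full-rank lattice $L\subset\mathbb R^d$,*
$$\mathbb E\,\mathrm e^{-\pi\operatorname{dist}_Q^2(u,L)}\cdot\mathbb E\,\mathrm e^{-\pi\operatorname{dist}_Q^2(u,sL^*)}\le\frac1{\det(sQ)}.$$

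*Proof.* Let $\Theta_L(M)=\sum_{z\in L}\mathrm e^{-\pi\|z\|_M^2}$, which is decreasing in $M$. For every $y$,
$$\sum_{z\in L}\mathrm e^{-\pi\|y-z\|_Q^2}\ge \mathrm e^{-\pi\operatorname{dist}_Q^2(y,L)}\,\Theta_L(Q).$$
To see this, translate a nearest lattice point to the origin, pair $z$ with $-z$, and use $\cosh\ge1$.

By Poisson summation, the left side equals
$$\frac1{\det L\,\sqrt{\det Q}}\sum_{z\in L^*}\mathrm e^{-\pi z^\top Q^{-1}z}\,\mathrm e^{2\pi i\langle z,y\rangle}.$$
Set $y=u$, take expectations, and put $M=Q^{-1}+2\pi\Phi$. This gives
$$\mathbb E\,\mathrm e^{-\pi\operatorname{dist}_Q^2(u,L)}\le\frac{\Theta_{L^*}(M)}{\det L\,\sqrt{\det Q}\;\Theta_L(Q)}.$$
The lattice $sL^*$ has dual $L/s$ and covolume $s^d/\det L$. Applying the same bound to it, the product in the lemma is at most
$$\frac1{\det(sQ)}\cdot\frac{\Theta_{L^*}(M)}{\Theta_{L^*}(s^2Q)}\cdot\frac{\Theta_L(M/s^2)}{\Theta_L(Q)}.$$
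Both ratios are at most one because $M\succeq s^2Q$. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 1

We have
$$\langle f,g\rangle-\xi^\top S\eta=\xi^\top(A^\top B-S)\eta+\langle e_A,B\eta\rangle+\langle A\xi,e_W\rangle+\langle e_A,e_W\rangle.$$
The two sides are independent, and $\mathbb Ee_A\xi^\top=\mathbb Ee_W\eta^\top=0$. The four terms are therefore orthogonal in $L^2$, which gives (1).

If a scheme has finite error, then
$$\mathbb E\langle f,g\rangle^2=\sum_n\mathbb E[\Delta_A^2;\,n_A=n]\;\mathbb E\langle n,g\rangle^2<\infty,$$
where the sum has finitely many terms. Replace $n_A$ by zero whenever it takes a value $n$ with $\mathbb E\langle n,g\rangle^2=0$. The output is unchanged almost surely, and $f$ becomes square-integrable. Then do the same for $g$. ∎

Below, $\tau_1\ge\dots\ge\tau_d$ are the singular values of $A^\top B$. By (1) and Mirsky's inequality,
$$\sum_i(\tau_i-\sigma_i)^2\le\|A^\top B-S\|_F^2\le\mathcal J.\tag{5}$$

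### B.2 Proof of Theorem 1

Let $y,y'\in\mathbb R^k$ be independent, with second moments $\Sigma,\Sigma'$. We regard $\langle y,y'\rangle$ as the kernel of an operator between the $L^2$ spaces of the two sides. Its singular values are those of $\Sigma^{1/2}\Sigma'^{1/2}$, and hence
$$\|\langle y,y'\rangle\|_*\le\sqrt{k\,\mathbb E\langle y,y'\rangle^2},\qquad \|\langle y,y'\rangle\|_*\le\sqrt{\mathbb E\|y\|^2\,\mathbb E\|y'\|^2}.\tag{6}$$
Moreover,
$$\inf_{M\text{ invertible}}\big(\mathbb E\|My\|^2+\mathbb E\|M^{-\top}y'\|^2\big)\le2\|\langle y,y'\rangle\|_*.\tag{7}$$
For positive definite moments with singular value decomposition $\Sigma^{1/2}\Sigma'^{1/2}=U\Lambda V^\top$, take $M=\Lambda^{1/2}U^\top\Sigma^{-1/2}$. In general, first add a small multiple of $I$ to both moments.

The next lemma converts the spacing of the outputs into error. We keep its constants for use in Theorem 3.

**Lemma 2 (Resolution bound).** *Consider a square-integrable scheme for Gaussian operands with $\mathcal J\le d\mu^2$. Let $\varepsilon,p\in(0,1]$ and $\delta_A,\delta_W,s>0$ satisfy*
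$$\Pr(\Delta_A\ge\delta_A)\ge p,\qquad\Pr(\Delta_W\ge\delta_W)\ge p,\qquad s\le\min(\delta_A\delta_W,\ \mu/4).$$
*Put $\tilde\tau_i=\tau_i$ if $\tau_i>\mu$, and $\tilde\tau_i=\varepsilon\mu$ otherwise. With $n=\lceil2(1+\sigma_1/\mu)/\varepsilon\rceil$,*
$$\mu^2\ge\frac{p\,(p/n)^{2/d}}{\pi\mathrm e\,(1+3\varepsilon)^2}\;s\;\mathrm{GM}(\tilde\tau).$$

*Proof.* Decrease $\delta_A$ so that $s=\delta_A\delta_W$.

**Balanced coordinates.** Rotate $\xi$ and $\eta$ so that $A^\top B=\operatorname{diag}(\tau)$. This preserves the last three terms of (1). Let $r=\#\{i:\tau_i>\mu\}$ and $\Gamma=\operatorname{diag}(\tau_1,\dots,\tau_r)$. Split $A=[A_1,A_2]$, $B=[B_1,B_2]$, $\xi=(\xi',\xi'')$ and $\eta=(\eta',\eta'')$ after index $r$.

Choose a $(d-r)\times d$ matrix $N_2$ whose kernel is the range of $A_1$, and set
$$N=\begin{bmatrix}\Gamma^{-1/2}B_1^\top\\N_2\end{bmatrix}.$$
Since $B_1^\top A_1=\Gamma$, the matrix $N$ is invertible and
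$$NA_1=N^{-\top}B_1=\begin{bmatrix}\Gamma^{1/2}\\0\end{bmatrix}.$$
Thus $u=NA_1\xi'$ and $u'=N^{-\top}B_1\eta'$ are centered Gaussian with covariance $\Phi=\operatorname{diag}(\Gamma,0)$.

Write $Nf-u=(y_1,y_2)$ and $N^{-\top}g-u'=(y_1',y_2')$. Then $\Gamma^{1/2}y_1=B_1^\top e_A$ and $\Gamma^{1/2}y_1'=A_1^\top e_W$, so (1) gives
$$\mathbb E\|y_1\|_\Gamma^2+\mathbb E\|y_1'\|_\Gamma^2\le d\mu^2.$$
As $\Gamma\succeq\mu I$, (6) yields $\|\langle y_1,y_1'\rangle\|_*\le d\mu/2$. Also,
$$\langle y_1,y_1'\rangle+\langle y_2,y_2'\rangle=\langle A_2\xi''+e_A,\ B_2\eta''+e_W\rangle.$$
By the orthogonality used for (1), the right side has second moment at most $\sum_{i>r}\tau_i^2+\mathcal J\le2d\mu^2$. Its nuclear norm is therefore at most $\sqrt2\,d\mu$, and so $\|\langle y_2,y_2'\rangle\|_*<2d\mu$.

Replacing $N_2$ by $MN_2$ changes $(y_2,y_2')$ to $(My_2,M^{-\top}y_2')$ and leaves $u,u',y_1,y_1'$ unchanged. By (7), we may assume $\mathbb E\|y_2\|^2+\mathbb E\|y_2'\|^2\le4d\mu$. With $\tilde\Gamma=\operatorname{diag}(\tilde\tau)$, we obtain
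$$\mathbb E\|Nf-u\|_{\tilde\Gamma}^2+\mathbb E\|N^{-\top}g-u'\|_{\tilde\Gamma}^2\le(1+4\varepsilon)d\mu^2.\tag{8}$$

**Dynamic scales.** For $0\le j<n$, let
$$L_j=(1+j/n)\,\delta_AN\mathbb Z^d,\qquad L_j'=(1+j/n)\,\delta_WN^{-\top}\mathbb Z^d.$$
Put $\varphi=\min_j\operatorname{dist}_{\tilde\Gamma}(u,L_j)$ and $\varphi'=\min_j\operatorname{dist}_{\tilde\Gamma}(u',L_j')$.

On the event $\mathcal A=\{\Delta_A\ge\delta_A\}$, the scale is an integer multiple of a number in $[\delta_A,2\delta_A)$. Hence $\theta Nf\in L_j$ for some $j$ and some $\theta\in[1-1/n,1]$, which gives
$$\varphi\le\|Nf-u\|_{\tilde\Gamma}+\|u\|_{\tilde\Gamma}/n.$$
The analogous bound for $\varphi'$ holds on $\mathcal B=\{\Delta_W\ge\delta_W\}$. By (5), $\mathbb E\|u\|_{\tilde\Gamma}^2\le\sum\tau_i^2\le d(\sigma_1+\mu)^2$. Minkowski's inequality and (8) now give
$$\mathbb E[\varphi^2;\mathcal A]+\mathbb E[\varphi'^2;\mathcal B]\le(1+3\varepsilon)^2d\mu^2.\tag{9}$$

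**Duality.** Let $\lambda=p/(\pi(1+3\varepsilon)^2\mu^2)\le\mu^{-2}$ and $Q=\lambda\tilde\Gamma$. For all $j,k$, we have $L_k'=s'L_j^*$ for some $s'$ with $s\le s'\le4s\le\mu$.

The hypothesis of Lemma 1 holds for $s'$. On the first $r$ coordinates it follows from $s'^2\lambda\le1$, and on the others from $s'\lambda\varepsilon\mu\le1$. Summing Lemma 1 over $j,k$ gives
$$\mathbb E\,\mathrm e^{-\pi\lambda\varphi^2}\;\mathbb E\,\mathrm e^{-\pi\lambda\varphi'^2}\le n^2\big(s\lambda\,\mathrm{GM}(\tilde\tau)\big)^{-d}.$$
By Jensen's inequality conditionally on $\mathcal A$ and $\mathcal B$, together with (9), the left side is at least $p^2\mathrm e^{-d}$. Rearranging proves the lemma. ∎

**The second inequality in (2).** If $\mu>a/64$, then $G_\mu\le a+\mu\le65\mu$ and the claim is immediate. Otherwise, let $\delta_A,\delta_W$ be medians of the two scales. The events $\mathcal A'=\{\Delta_A\le\delta_A\}$ and $\mathcal B'=\{\Delta_W\le\delta_W\}$ have probability at least $1/2$.

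The standard normal density is at most $2/5$. For a unit vector $y$, it follows that
$$\mathbb E[\langle y,\xi\rangle^2;\mathcal A']\ge\int_0^{5/8}2t\Big(\frac12-\frac{4t}5\Big)dt\ge\frac1{16},$$
and likewise for $\eta$. Thus the kernel $\mathbf 1_{\mathcal A'}\mathbf 1_{\mathcal B'}\,\xi^\top S\eta$ has nuclear norm at least $da/16$.

By (6), the kernel $\mathbf 1_{\mathcal A'}\mathbf 1_{\mathcal B'}\langle f,g\rangle$ has nuclear norm at most $d\,q_Aq_W\delta_A\delta_W$. The difference of these kernels has rank at most $2d$ and second moment at most $d\mu^2$, so its nuclear norm is at most $\sqrt2\,d\mu$. Therefore
$$q_Aq_W\delta_A\delta_W\ge a/16-\sqrt2\,\mu\ge a/32.$$

Apply Lemma 2 with $\varepsilon=1$, $p=1/2$ and $s=\min\{a/(32q_Aq_W),\mu/4\}$. Since $\sigma_1/\mu\le d^2$, the factor $(p/n)^{2/d}$ is bounded below by an absolute constant. Finally,
$$\sigma_i+\mu\le\tilde\tau_i\big(2+|\sigma_i-\tau_i|/\mu\big).$$
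The AM-GM inequality and (5) give $G_\mu\le3\,\mathrm{GM}(\tilde\tau)$, and the claim follows.

**The first inequality in (2).** By (1), $\mathbb E\|B^\top f-S\xi\|^2\le d\mu^2$. Markov's inequality shows that, with probability at least $1/2$,
$$\|B^\top f-S\xi\|\le2\sqrt d\,\mu\qquad\text{and}\qquad\|S\xi\|\le2da\le2d^2\mu.$$
The vector $B^\top f$ lies on one of at most $(3q_A)^d$ rays. Mark points at spacing $\mu$ on each ray, up to radius $4d^2\mu$. On the event above, $S\xi$ is within $3\sqrt d\,\mu$ of one of at most $5d^2(3q_A)^d$ marked points.

For each fixed $y$,
$$\Pr\big(\|S\xi-y\|\le3\sqrt d\,\mu\big)\le \mathrm e^{9d/2}\,\mathbb E\,\mathrm e^{-\|S\xi-y\|^2/2\mu^2}\le \mathrm e^{9d/2}\prod_i\Big(1+\frac{\sigma_i^2}{\mu^2}\Big)^{-1/2}\le\Big(\frac{\sqrt2\,\mathrm e^{9/2}\mu}{G_\mu}\Big)^d.$$
A union bound gives $q_A\ge cG_\mu/\mu$. The argument for $q_W$ is symmetric. ∎

### B.3 Proof of Theorem 2

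We identify a positive nonincreasing sequence $\beta$ with the even step function equal to $\beta_j$ on $\pi(j-1)/d\le|\theta|<\pi j/d$, and to $\beta_d$ at $\pi$.

**Lemma 3 (Short filters).** *Let $\Lambda\ge\max\{1,\log(\beta_1/\beta_d)\}$, and let $M\ge2$ be an integer. There is a real polynomial $h$, with $h(0)=1$ and degree at most $m=O(M\Lambda\log M)$, such that*
$$\beta(\theta)\,|h(\mathrm e^{i\theta})|^2\le \mathrm e^{3\Lambda/M}\,\mathrm{GM}(\beta)\quad\text{for all }\theta.\tag{10}$$
*Its feedback matrix satisfies*
$$\operatorname{tr}\big(F^\top O\operatorname{diag}(\beta)O^\top F\big)\le d\,\mathrm e^{3\Lambda/M}\,\mathrm{GM}(\beta)+2m\,\mathrm{AM}(\beta).\tag{11}$$

*Proof.* We use Selberg's explicit majorants (Montgomery, 1994, Chapter 1). The indicator of any arc is majorized by a real trigonometric polynomial of degree at most $M$ whose mean exceeds that of the indicator by $1/(M+1)$. For $1\le k\le M$, its $k$th Fourier coefficient therefore has modulus at most $1/(\pi k)+1/(M+1)\le2/k$. For an arc centered at zero, we may symmetrize it.

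The function $\log\beta(\theta)-\log\beta_d$ is a nonnegative combination of indicators of centered arcs, with total weight at most $\Lambda$. Majorizing each indicator gives
$$\psi(\theta)=\psi_0+2\sum_{k=1}^M\psi_k\cos k\theta\ \ge\ \log\beta(\theta),$$
with $\psi_0\le\log\mathrm{GM}(\beta)+\Lambda/M$ and $|\psi_k|\le2\Lambda/k$.

Let $H(\zeta)=\exp(-\sum_{k=1}^M\psi_k\zeta^k)$. Then $|H(\mathrm e^{i\theta})|^2=\mathrm e^{\psi_0-\psi(\theta)}$, so $\beta|H|^2\le \mathrm e^{\Lambda/M}\mathrm{GM}(\beta)$ on the unit circle.

On $|\zeta|=\mathrm e^{1/M}$, we have $|H|\le \mathrm e^{E}$ with $E=2\mathrm e\Lambda(1+\log M)$. Let $h$ be the Taylor polynomial of $H$ of degree $m=\lceil M(E+\Lambda+2\log M)\rceil$. Cauchy's estimates give
$$|h-H|\le M\mathrm e^{E-m/M}\le \mathrm e^{-\Lambda}/M$$
on the unit circle. Since $\beta\le \mathrm e^\Lambda\mathrm{GM}(\beta)$, we get $\sqrt\beta\,|h|\le(\mathrm e^{\Lambda/2M}+1/M)\sqrt{\mathrm{GM}(\beta)}$. This implies (10).

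For $j\ge2$ and $k\le d-m$,
$$(O^\top F)_{jk}=\sqrt{2/d}\;\operatorname{Re}\big(\mathrm e^{i\theta_j(k-1/2)}h(\mathrm e^{i\theta_j})\big).$$
The squares of the right side, summed over all $1\le k\le d$, total $|h(\mathrm e^{i\theta_j})|^2$, because $\mathrm e^{2i\theta_j}$ is a nontrivial $d$th root of unity. For $j=1$ the entries are $h(1)/\sqrt d$, and the same identity holds. The columns with $k\le d-m$ thus contribute at most $\sum_j\beta_j|h(\mathrm e^{i\theta_j})|^2$ to the trace. Each other column contributes at most $2\,\mathrm{AM}(\beta)$. This proves (11). ∎

**Choice of parameters.** Recall that $a=1$, and write $G=G_\mu$. Put $K=C_0t^2/\mu^2$, where $C_0$ is a large absolute constant. For $C$ large enough, (4) gives
$$q_A^2,\,q_W^2\ge KG^2,\qquad q_Aq_W\ge KG.$$
Since $c_i^+\le\sigma_i+1$, we have $\mathrm{AM}(c^+)\le2$. Hence $\gamma=\mathrm{GM}(c^-)$ satisfies $G/2\le\gamma\le\min(1,G)$.

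The intervals $[KG/q_A^2,\ q_W^2/(KG)]$ and $[\gamma,1/\gamma]$ are nonempty. They intersect, because $KG/q_A^2\le1/\gamma$ and $q_W^2/(KG)\ge\gamma$. Choose $\nu\in[-1,1]$ with $\gamma^\nu$ in the intersection. Since $\mathrm{GM}(\alpha)=G\gamma^\nu$ and $\mathrm{GM}(\beta)=G\gamma^{-\nu}$,
$$q_A^2\ge K\,\mathrm{GM}(\beta),\qquad q_W^2\ge K\,\mathrm{GM}(\alpha).\tag{12}$$

Both sequences $\alpha,\beta$ are nonincreasing and lie in $[\mu^2,d+1]$. Their arithmetic means are at most $2$, and their geometric means are at least $G^2/2\ge d^{-2/3}/2$.

Apply Lemma 3 with $\Lambda=\log(2d^3)$ and $M=\lceil3\Lambda\rceil$. Use $\beta$ to construct $h_A,F_A$, and $\alpha$ to construct $h_W,F_W$. Then $m=O(\log^3d)$, and so
$$m=O\big(d\min\{\mathrm{GM}(\alpha),\mathrm{GM}(\beta)\}\big).\tag{13}$$
The scales do not depend on $D$, and $\mathbb E\|z\|^2,\mathbb E\|v\|^2\le2d$. Write $\|h\|_\infty$ for the maximum on the unit circle. For $C_0\ge \mathrm e$, (10) and (12) give
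$$\|h_A\|_\infty^2\le\frac{q_A^2}{t^2},\qquad \mathbb E\Delta_A^2\le\frac{2t^2}{q_A^2}\le\frac{2\mu^2}{C_0\,\mathrm{GM}(\beta)}.\tag{14}$$
The same bounds hold for the weights, with $\alpha$ in place of $\beta$.

**Overflow.** Condition on $\xi,\eta$, and assume $z\ne0$. We have $n_k=z_k/\Delta_A+(F_Au)_k$. The first term is a Rademacher sum whose squared coefficients total at most $2q_A^2/t^2$.

Given $D$, the $u_j$ are martingale differences, each conditionally confined to an interval of length one. Every row of $F_A$ has norm at most $\|h_A\|_\infty$. Hoeffding's lemma, applied first to $u$ and then to $D$, shows that $n_k$ is sub-Gaussian with variance proxy $3q_A^2/t^2$.

Thus some coordinate of either operand overflows with conditional probability at most $4d\,\mathrm e^{-t^2/6}=1/(8d^3)$. The output is then zero, so this event contributes at most
$$\frac{\mathbb E\|z\|^2\,\mathbb E\|v\|^2}{8d^3}\le\frac1{2d}\le\frac{d\mu^2}2.$$

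**Rounding error.** Let $r_A=\Delta_AF_Au$ be the activation error before the overflow rule is applied, and define $r_W$ likewise. Without overflow, the output error is
$$\langle r_A,v\rangle+\langle z,r_W\rangle+\langle r_A,r_W\rangle.$$
We bound its second moment over the whole probability space. The three terms are orthogonal, because $r_A,r_W$ are independent and centered given $\xi,\eta,D$. Moreover,
$$\mathbb E[r_Ar_A^\top\mid D]\preceq\tfrac14\,\mathbb E\Delta_A^2\;F_AF_A^\top,\qquad\mathbb E[vv^\top\mid D]\preceq O\operatorname{diag}(\beta)O^\top.$$
By (11), (13) and (14), $\mathbb E\langle r_A,v\rangle^2=O(d\mu^2/C_0)$. The second term is symmetric.

The third term has second moment at most $\mathbb E\Delta_A^2\,\mathbb E\Delta_W^2\,\|F_A^\top F_W\|_F^2$. Use Parseval's identity for pairs of filter columns, and the row-norm bound for pairs that involve an identity column. This gives
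$$\|F_A^\top F_W\|_F^2\le d\,\|h_Ah_W\|_\infty^2+m\|h_A\|_\infty^2+m\|h_W\|_\infty^2.$$
Since $\alpha\beta\ge\mu^2$ pointwise, (10) gives $\|h_Ah_W\|_\infty^2\le \mathrm e^2G^2/\mu^2$. By (14),
$$\mathbb E\Delta_A^2\,\mathbb E\Delta_W^2\le\frac{4\mu^4}{C_0^2G^2},\qquad \mathbb E\Delta_A^2\,\|h_A\|_\infty^2\le2.$$
By (13), $m\,\mathbb E\Delta_W^2=O(d\mu^2/C_0)$. These bounds and their symmetric versions show that the third term also has second moment $O(d\mu^2/C_0)$.

For $C_0$ large, the rounding error is at most $d\mu^2/2$. Adding the overflow contribution proves the theorem. ∎

### B.4 Proof of Theorem 3

Normalize $a=1$, so that $1/\kappa\le\sigma_i\le\kappa$. Implied constants may depend on $\kappa$ and on other fixed parameters, but not on $d$ or $q$. Note that $\ell\to\infty$, $\ell/q^2\to0$, and $\mathrm e^{-\ell/2}=\max(1/d,1/q^2)$. Put $\Xi=d\ell\,\mathrm e^{-\ell/2}$, so that $\ell\le\Xi=o(d)$.

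**Lemma 4 (Range bound).** *Let $f,g$ be as in Proposition 1, with $\|f\|_\infty\le t_A$ and $\|g\|_\infty\le t_W$ almost surely. If $\mathcal J(f,g)=O(\Xi)$, then $t_At_W\ge(1-o(1))\ell$.*

*Proof.* Fix $\varepsilon>0$. We claim that eventually
$$A=A'+A'',\qquad\operatorname{rank}A''\le2d/\ell,\qquad\|A'\|_F^2\le(1+\varepsilon)^2d\,t_A^2/\ell.\tag{15}$$
By symmetry, the same then holds for $B$. Since $A^\top B-A'^\top B'$ has rank at most $4d/\ell$,
$$\sum_{i>4d/\ell}\tau_i\le\|A'^\top B'\|_*\le(1+\varepsilon)^2\,d\,t_At_W/\ell.$$
By (5), the left side is $(1-o(1))d$. It therefore suffices to prove (15).

Replacing $(f,g)$ by $(f/t_A,t_Ag)$, we may assume $t_A=1$. Then $\|A\|_F^2+\mathbb E\|e_A\|^2\le d$. Let $\Pi$ project onto the right singular vectors of $A$ with singular value at most $\sqrt\ell$. Its corank is at most $d/\ell$.

Let $a_j$ be the rows of $A\Pi$, and let $\mathcal I=\{j:\|a_j\|\ge(1+\varepsilon)/\sqrt\ell\}$. If $|\mathcal I|\le d/\ell$, zeroing these rows of $A\Pi$ gives the required $A'$. Suppose instead that $|\mathcal I|>d/\ell$ along a subsequence.

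Put $\omega=(1+\varepsilon/2)/(1+\varepsilon)<1$. For $j\in\mathcal I$, define
$$\zeta_j=\langle a_j,\xi\rangle/\|a_j\|,\qquad y_j=\operatorname{sign}(\zeta_j)\,\mathbf 1\{|\zeta_j|>\omega\sqrt\ell\},$$
and set the other $y_j$ to zero. Let $p=\Pr(|\zeta_j|>\omega\sqrt\ell)=\mathrm e^{-(\omega^2+o(1))\ell/2}$.

The vector $y$ is independent of $(I-\Pi)\xi$. For $j\in\mathcal I$, this gives $\mathbb Ey_j(A\xi)_j\ge(1+\varepsilon/2)p$, whereas $\mathbb Ey_jf_j\le p$. Hence
$$|\mathbb E\langle y,e_A\rangle|\ge\frac{\varepsilon pd}{2\ell}.\tag{16}$$

We now bound the same quantity from above. The correlation matrix $\Psi$ of $(\zeta_j)_{j\in\mathcal I}$ has spectral norm at most $\ell^2$. By the Hermite expansion, the covariance of $(y_j)_{j\in\mathcal I}$ is a combination of entrywise powers $\Psi^{\circ k}$, $k\ge1$, with nonnegative coefficients summing to $p$. The Schur product theorem gives $\|\Psi^{\circ k}\|\le\|\Psi\|$. Therefore $\mathbb Eyy^\top\preceq p\ell^2I$.

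Define $r,\Gamma,A_1,B_1$ as in Lemma 2, with threshold $1/(2\kappa)$ in place of $\mu$. By (5), $d-r=O(\Xi)$. By (1), the vector $y^*=\Gamma^{-1}B_1^\top e_A$ satisfies $\mathbb E\|y^*\|^2=O(\Xi)$.

Let $\Pi_0$ be the orthogonal projector onto $\ker B_1^\top$, which has dimension $d-r$. Since $e_A-A_1y^*$ lies in this kernel,
$$e_A=\Pi_0e_A+(I-\Pi_0)A_1y^*.$$
Applying Cauchy-Schwarz to each term gives
$$|\mathbb E\langle y,e_A\rangle|\le\sqrt{p\ell^2(d-r)\,\mathbb E\|e_A\|^2}+\sqrt{p\ell^2\|A_1\|_F^2\,\mathbb E\|y^*\|^2}=O\big(\ell\sqrt{pd\,\Xi}\big).$$
Together with (16), this yields $p=O(\ell^5\mathrm e^{-\ell/2})$, contradicting $\omega<1$. ∎

**Lower bound.** Suppose that, along a subsequence, there are schemes with $\mathcal J\le d\mu^2$, where $\mu^2=\gamma G_0\ell/q^2$ and $0<\gamma<1/(\pi\mathrm e)$. Fix $\varepsilon\in(0,1)$. Choose $\delta_A$ with $\Pr(\Delta_A\le\delta_A)\ge\varepsilon$ and $\Pr(\Delta_A\ge\delta_A)\ge1-\varepsilon$. Choose $\delta_W$ likewise.

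Let $(\xi^\circ,f^\circ)$ have the law of $(\xi,f)$ given $\Delta_A\le\delta_A$. The density of $\xi^\circ$ relative to the standard Gaussian law is at most $1/\varepsilon$. By Talagrand (1996), the squared quadratic Wasserstein distance to that law is at most twice the relative entropy. We can therefore couple $\xi^\circ$ to a standard Gaussian $\bar\xi$ with $\mathbb E\|\xi^\circ-\bar\xi\|^2\le2\log(1/\varepsilon)$.

Do the same independently for the weights. Since $\mathbb E\eta^\circ\eta^{\circ\top}\preceq I/\varepsilon$,
$$\big\|\langle f^\circ,g^\circ\rangle-\bar\xi^\top S\bar\eta\big\|_{L^2}\le\frac{\sqrt{\mathcal J}}{\varepsilon}+\kappa(1+\varepsilon^{-1/2})\sqrt{2\log(1/\varepsilon)}=O(\sqrt\Xi).$$
Lemma 4, with $t_A=q\delta_A$ and $t_W=q\delta_W$, gives $q^2\delta_A\delta_W\ge(1-o(1))\ell$.

Now apply Lemma 2 to the original scheme, with $p=1-\varepsilon$ and $s=(1-\varepsilon)\ell/q^2$. Eventually $s\le\mu/4$, since $s=O(\mu^2)$ and $\mu\to0$. Also $n=O(q)$, so $(p/n)^{2/d}\to1$.

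By (5), at most $\mu d$ indices have $|\tau_i-\sigma_i|>\sqrt\mu$, and these still satisfy $\tilde\tau_i\ge\varepsilon\mu$. Since $\mu\log(1/\mu)\to0$, we get $\mathrm{GM}(\tilde\tau)\ge(1-o(1))G_0$. Lemma 2 therefore gives
$$\gamma\ge\frac{(1-\varepsilon)^2}{\pi\mathrm e\,(1+3\varepsilon)^2},$$
which is false for small $\varepsilon$.

The upper bound and the sharpness claim both follow from the next lemma. Let $U$ be uniform on $[-\frac12,\frac12]^d$.

**Lemma 5 (From periodic rounding to a scheme).** *Fix $\varepsilon,K>0$. Let $\Omega$ be a symmetric matrix with eigenvalues $\sigma_i$ and with at most $K$ diagonal entries above $1+\varepsilon$. Let $\mathcal Q:\mathbb R^d\to\mathbb Z^d$ have a $\mathbb Z^d$-periodic error $\rho(y)=\mathcal Q(y)-y$, with $\|\rho(y)\|_\infty\le K$ and $\mathbb E\rho(U)\rho(U)^\top\preceq KI$. Then, with $\Delta=(1+\varepsilon)\sqrt\ell/q$,*
$$\mathcal J^\star\le2\Delta^2\big(\mathbb E\|\rho(U)\|_\Omega^2+o(d)\big).$$

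*Proof.* Apply a common orthogonal map to $S^{1/2}\xi$ and $S^{1/2}\eta$ to obtain independent $z,v\sim N(0,\Omega)$ with $\langle z,v\rangle=\langle x,w\rangle$. We describe the encoder for $z$ and use an independent copy for $v$.

**Coupling.** Let $\zeta'\sim N(0,1/\kappa)$ be independent of $U_1$. Let $\zeta$ be the increasing function of $\zeta'+\Delta U_1$ that has law $N(0,1/\kappa)$. The distribution function of $\zeta'+\Delta U_1$ lies between the shifts of that of $\zeta$ by $\pm\Delta/2$, and differs from it by $O(\Delta^2)$. Hence $\zeta'+\Delta U_1-\zeta$ is bounded by $\Delta/2$, and is $O(\Delta^2)$ while $\zeta'$ stays in a bounded set. Its second moment is $o(\Delta^2)$.

Take $d$ independent copies, and add a common independent $N(0,\Omega-I/\kappa)$ vector to the two Gaussian vectors. This couples $z$ to an independent pair $z'\sim N(0,\Omega)$ and $U$. The difference $\omega=z'+\Delta U-z$ has independent centered entries, bounded by $\Delta/2$ and of variance $o(\Delta^2)$. The encoder samples $(z',U)$ conditionally on $z$.

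**Clipping.** Let $\bar z$ be $z'$ clipped entrywise to $[-t,t]$, where $t=\Delta(q-K-1)=(1+\varepsilon-o(1))\sqrt\ell$. The vector $f=\Delta\mathcal Q(\bar z/\Delta+U)$ is a valid code. Put $\rho_A=\rho(\bar z/\Delta+U)$ and define $\chi$ by
$$r_A=f-z=\Delta\rho_A+\omega+\chi.\tag{17}$$
Thus $\chi=\bar z-z'$. By periodicity, $\rho_A$ is independent of $z'$ and has the law of $\rho(U)$.

Both $\Pr(|z_k'|>t)$ and $\mathbb E\chi_k^2$ are $O(\mathrm e^{-(1+\varepsilon/2)\ell/2})$, except at no more than $K$ coordinates, where they are $O(\mathrm e^{-\ell/2\kappa})$. We show that we can arrange
$$\mathbb E\|\chi\|^2=o(d\Delta^2),\qquad\mathbb E\chi\chi^\top\preceq o(1)I.\tag{18}$$

If $q^2\le d$, the first bound follows by summation. For the second, $\chi$ is centered, and the Gaussian Poincaré inequality gives $\mathbb E\langle y,\chi\rangle^2\le\kappa\sum_ky_k^2\Pr(|z'_k|>t)$ for every $y$.

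If $q^2>d$, the event $\|z'\|_\infty>t$ has probability $O(d^{-c'})$ for some $c'>0$. On this event, output instead the nearest rounding of $z$ at scale $\|z\|_\infty/q$, and keep (17) as the definition of $\chi$. Then $\chi$ vanishes off the event, and $\|\chi\|_\infty\le\|z\|_\infty/q+O(\Delta)$. Since $\mathbb E\|z\|_\infty^4=O(\ell^2)$, Cauchy-Schwarz gives $\mathbb E\|\chi\|^2=O(d^{1-c'/2}\Delta^2)$. As $d\Delta^2=O(\log d)$ in this case, both parts of (18) follow.

**Output error.** By (17) and (18), $\mathbb E\|r_A\|^2=O(d\Delta^2)$ and $\mathbb Er_Ar_A^\top\preceq o(1)I$. Thus $\mathbb E\langle r_A,r_W\rangle^2=o(d\Delta^2)$. Also $\mathbb E\langle\omega+\chi,v\rangle^2=o(d\Delta^2)$, and symmetrically for the weights.

What remains of the output error is $\Delta(\langle\rho_A,v\rangle+\langle z,\rho_W\rangle)$. Its second moment is
$$2\Delta^2\big(\mathbb E\|\rho(U)\|_\Omega^2+\operatorname{tr}(Z^2)\big),\qquad Z=\mathbb E\rho_Az^\top=\mathbb E\rho_A(z-z')^\top.$$
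Finally, $|\operatorname{tr}(Z^2)|\le\|Z\|_F^2\le K\,\mathbb E\|z-z'\|^2=o(d)$. Since $\mathbb E\|\rho(U)\|_\Omega^2=O(d)$, the triangle inequality in $L^2$ completes the proof. ∎

**Upper bound.** Take $\Omega=OSO^\top$. The $\sigma_j$ are nonincreasing, so Abel summation gives
$$\Omega_{kk}-1=\frac1d\sum_{j=2}^d\sigma_j\cos\big((2k-1)\theta_j\big)\le\frac{\kappa}{d\sin\big(\pi(2k-1)/2d\big)}.$$
Only $O(\kappa/\varepsilon)$ diagonal entries can therefore exceed $1+\varepsilon$.

Apply Lemma 3 to $\sigma$, with $\Lambda=\max(1,\log\kappa)$ and a fixed $M$. The degree and the coefficients of $h$ are $O(1)$, and so are the absolute row and column sums of $F$.

Let $\mathcal Q$ be the map (3) with $\operatorname{round}(y)=\lfloor y+1/2\rfloor$. Its error is periodic and bounded entrywise. On input $U$, each $u_k$ is uniform given the earlier inputs, so $\mathbb E\rho(U)\rho(U)^\top=FF^\top/12$. Lemma 5 and (11) give
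$$\mathcal J^\star\le\Big(\frac{(1+\varepsilon)^2\mathrm e^{3\Lambda/M}}6+o(1)\Big)\frac{d\,\ell\,G_0}{q^2}.$$
Now let $\varepsilon\to0$ and $M\to\infty$.

**Sharpness of the lower constant.** For every $\varepsilon>0$, there is a lattice $L$ in some dimension $k\ge2$ such that a uniform point of its Voronoi cell has mean squared norm at most $(1+\varepsilon)k(\det L)^{2/k}/(2\pi\mathrm e)$ (Zamir and Feder, 1996).

Let $y_1,\dots,y_k$ be a basis of $L$, and put $y=jy_1+y_2$ for an integer $j$. Then $y,\ y+y_1,\ y+y_3,\dots,y+y_k$ is also a basis, and the ratios of its lengths tend to one as $j\to\infty$. For large $j$ and after rescaling, its Gram matrix $\Omega_0$ has trace $k$ and diagonal entries at most $1+\varepsilon$.

For $d$ divisible by $k$, let $\Omega$ be block diagonal with blocks $\Omega_0$, and let $\sigma$ be its spectrum. The condition number does not depend on $d$, and $G_0=(\det\Omega_0)^{1/k}$. Let $\mathcal Q$ choose the closest integer point of each block in $\|\cdot\|_{\Omega_0}$, with translation-invariant tie-breaking.

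On input $U$, the block errors are independent, centered and bounded, and
$$\mathbb E\|\rho(U)\|_\Omega^2\le\frac{(1+\varepsilon)\,dG_0}{2\pi\mathrm e}.$$
Lemma 5 gives
$$\mathcal J^\star\le\Big(\frac{(1+\varepsilon)^3}{\pi\mathrm e}+o(1)\Big)\frac{d\,\ell\,G_0}{q^2}.$$
Since $\varepsilon$ is arbitrary, no constant larger than $1/(\pi\mathrm e)$ holds for all $\kappa$. ∎
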